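# Constant-Factor Delay Guarantees for Cache Networks under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—How small can retrieval delays be in a cache network whose responses may be merged? We study this question for Poisson demand with known, arbitrary rates, exponential transmission times, and any topology in which each item is routed along a fixed forest. Our benchmark is the class of all causal, uncoded policies. These may change cache contents and service rates over time, prefetch, merge responses by item, and answer new requests from queued copies, provided such copies count toward storage. We give a polynomial-size linear program that the mean delays of every such policy satisfy, whenever they are finite. We then convert any solution of the program, in expected polynomial time, into a design with a fixed placement. Its mean delays are larger by a factor of at most $O(\epsilon^{-3})$, for all request types simultaneously. The design uses $1+\epsilon$ times the link rates and storage, plus $O(\epsilon^{-2}\log n)$ slots per incident link, buffers included; here $n$ counts nodes, links, items, and request types. Without extra storage, the optimal delay is NP-hard to approximate within any constant.**

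***Index Terms*—cache networks, counting queues, achievable region, resource augmentation**

## I. Introduction

A cache network answers a request from the first node on its route that has a copy of the requested item. Its purpose, in information-centric and content delivery networks alike, is to make retrieval fast [1]. Many algorithms decide what each node should store [2]–[6]. Nevertheless, Ioannidis and Yeh [4] noted that finding strategies that minimize queuing delay was open, even for fixed routes.

Two later works brought queues into the design problem. Mahdian et al. [5] place an M/M/1 queue on every link. Li and Ioannidis [6] observe that such queues needlessly transmit identical packets, and replace them with *counting queues*. Each request type receives a fixed share of each link, and responses of the same type merge when they meet. The resulting network is stable under any demand. They leave open the analysis of networks that merge responses by *item*, and of networks in which a request may *stop early* at a queue holding its item.

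The guarantees in this line of work do not place the delay within any constant factor of the best possible, for two reasons. First, they approximate a caching *gain* $C_0-C$, where $C$ is the cost and $C_0$ is the cost of a reference design. A $1-1/e$ ratio only gives $C\le(1-1/e)C^*+C_0/e$, and $C_0$ can be arbitrarily larger than the optimum $C^*$.

Second, they compare designs within one architecture, which may itself be far from optimal. Take one link of rate $1$, no cache, and $m$ items, each requested at rate $1/(2m)$. A shared FIFO queue has mean delay $2$. Counting queues have mean delay at least $m/8$ under every fixed split of the link, even if the link is made twice as fast and half of the items are cached.

In this paper we bound the delay itself, and compare against all causal policies. We assume Poisson demand with known rates, exponential transmission times, no coding, and one routing forest per item. Our contributions are as follows.

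- We give a polynomial-size linear program satisfied by every policy with finite mean delays (Thm. 2). It covers adaptive caching, prefetching, arbitrary scheduling, and merging by item. It also covers early stopping, when the copies at which requests stop count toward storage.
- We show that the program is tight up to a constant factor, under resource augmentation (Thm. 3). Any solution can be realized with a fixed placement and delays larger by a factor $O(\epsilon^{-3})$. This takes $1+\epsilon$ times the link rates and storage, plus $O(\epsilon^{-2}\log n)$ slots per incident link. The factor does not depend on the topology, path lengths, catalog, or load.
- With these resources, we obtain a constant-factor approximation for any weighted sum of delays. It also follows that early stopping and adaptive caching can be replaced by a fixed placement and batching by item, at a constant-factor loss for each request type (Cor. 1).
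- We show that some extra storage is necessary: without it, approximating the optimal delay within any constant is NP-hard, even with faster links (Thm. 1).

Two ideas drive the proofs. The first is a family of *linear* inequalities that limits how much bandwidth any policy can save by merging. It rests on the fact that two requests share a transmission only if one arrives while the other is waiting.

The second concerns delivery. Merging by item creates multicast traffic, to which product-form results do not apply, and scheduling it by random timetables costs a logarithmic factor per hop. We cut each routing tree at random depths. Below a cut with high demand we store the item. Below a cut with low demand we return to unicast, in a way that restores exactly Poisson arrivals. This moves the logarithm from the delay into an additive storage term.

Sec. II discusses earlier work, and Sec. III defines the model. Sec. IV presents the linear program and the algorithm. Sec. V concludes, and the proofs are in the Appendix.

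## II. Related Work

Shanmugam et al. [2] and Ioannidis and Yeh [3], [4] obtain $1-1/e$ approximations of the caching gain under linear link costs. Later papers add link capacities as constraints on average traffic [7], [8]. The VIP framework [9] controls forwarding and caching dynamically, with a throughput guarantee for a virtual system. We know of no earlier constant-factor guarantee on queuing delay in multi-hop cache networks against all causal policies.

On a single link without caches, merging by item is broadcast scheduling. Ammar and Wong [10] derive the square-root rule for that problem. Bansal et al. [11] give a $(1+\epsilon)$-speed, $O(\epsilon^{-2})$-competitive algorithm for adversarial requests. Resource augmentation of this kind goes back to [12], [13].

Mari et al. [14] obtain a constant ratio for multi-level aggregation with Poisson arrivals. That problem has one item and one tree, whose edges have prices; there are no capacities, transmission times, or caches. Like them, we distinguish light from heavy demand and use periods that are powers of two.

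Our delivery scheme uses random delays, as in Leighton et al. [15], and frames, as in stop-and-go queuing [16]. Haeupler et al. [17] show that simultaneous multicasts, unlike unicasts, cannot always be completed in time proportional to congestion plus dilation. They also obtain near-optimal schedules by decomposing trees into paths. Bounding all policies by a polyhedron is the achievable region method [18], [19]. Our placement step applies systematic sampling [20] along the paths of a tree.

The closest work, and our starting point, is that of Li and Ioannidis [6]. They allow arbitrary paths and convex costs of queue sizes, and use no extra resources. Their guarantee concerns the gain in two approximate models of a network with fixed service rates. We restrict routes to forests and costs to mean delays, and obtain a guarantee on the true cost relative to all policies.

## III. Problem Formulation

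### A. System Model

*1) Caches:* The network is a directed graph $G(V,E)$, whose links point in the direction in which responses travel. Link $e=(u,v)$ has *tail* $u$, *head* $v$, and service rate $\mu_e>0$. Node $v$ has $d_v\ge1$ incident links and can store $c_v\in\mathbb N$ items from a catalog $\mathcal C$ of equal-size items. Each item $i$ is also kept permanently, outside these capacities, by a set $\mathcal S_i$ of designated servers.

*2) Requests and Responses:* A request type $r\in\mathcal R$ consists of an item $i^r$ and a query node $v^r\notin\mathcal S_{i^r}$. Requests of the different types arrive as independent Poisson processes with rates $\lambda^r>0$. As in [5], [6], requests are of negligible size: they travel instantly and take no space. We treat packet headers in the same way.

**Assumption 1.** *The routes of each item $i$ form a directed forest in $G$ whose roots are the nodes of $\mathcal S_i$.*

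In other words, a node forwards all requests for an item to the same next hop. Shortest-path routing with consistent tie-breaking has this property. Different items may use unrelated forests, so $G$ is arbitrary.

Let $p^r$ be the path from a server to $v^r$ in the forest of $i^r$. For a link $e\in p^r$, let $V_e^r$ be the set of nodes of $p^r$ from the head of $e$ to $v^r$, inclusive. Let $\mathcal R_e^i$ be the set of types with $i^r=i$ and $e\in p^r$. We write $n=|V|+|E|+|\mathcal C|+|\mathcal R|$, so $n\ge5$.

### B. Policies

A *policy* chooses a placement $x_{vi}(t)\in\{0,1\}$ and service rates $\mu_e^i(t)\ge0$ at each time $t$, subject to

$$\sum_{i}x_{vi}(t)\le c_v,\qquad \sum_i\mu_e^i(t)\le\mu_e. \tag{1}$$

Transmissions of item $i$ over link $e$ complete according to a counting process $D_e^i$ with intensity $\mu_e^i(t)$. A policy may be centralized and randomized, but it is causal. Formally, its decisions are predictable with respect to a filtration in which the requests are Poisson and the $D_e^i$ have these intensities.

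A request of type $r$ issued at time $t_0$ *misses* link $e\in p^r$ if $x_{vi^r}(t_0)=0$ for all $v\in V_e^r$. The missed links form a final segment $e_1,\dots,e_k$ of $p^r$, possibly empty. Let $t_j$ be the first completion of $D^{i^r}_{e_j}$ strictly after $t_{j-1}$. We impose one rule: **the request is not served before $t_k$.** That is, the item must travel from the nearest stored copy to the query node.

One transmission may serve any number of requests for its item. Cache contents may change instantly and at no cost. Copies in transit need no storage if they only answer requests issued before they left a cache. Hence, under Assumption 1, the networks of [5], [6] are policies, with their queues provided for free. A queued copy that may answer *later* requests, as in early stopping or interest aggregation [1], is represented by $x_{vi}(t)=1$.

We hold our own construction to a stricter standard. A *static design* is a policy whose placement never changes. Its *footprint* at $v$ is the largest number of copies ever present at $v$ at one time. This includes copies in transit, and excludes only the permanent storage of designated servers.

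### C. Delay Minimization

Let $N^r(t)$ be the number of unserved requests of type $r$. The mean delay of type $r$ under policy $\pi$ is

$$w^r(\pi)=\limsup_{\tau\to\infty}\frac1{\lambda^r\tau}\,\mathbb E\int_0^\tau N^r(t)\,dt. \tag{2}$$

Counting queues show that all delays can be made finite, whatever the demand. Given weights $b^r>0$, we consider the problem

$$\text{MinDelay:}\qquad \inf_\pi\ \sum_{r\in\mathcal R}b^r w^r(\pi). \tag{3}$$

For $b^r=\lambda^r$, the objective is the mean number of unserved requests. In a network of counting queues this is the sum of all counters, i.e., the linear cost of [6].

**Theorem 1.** *Fix an integer $K\ge2$. Under Assumption 1, it is NP-hard to distinguish networks in which some policy has $\sum_r\lambda^rw^r\le1$ from networks in which every policy has $\sum_r\lambda^rw^r\ge K$, even after all link rates are multiplied by $K$.*

The proof is in Appendix C. We therefore allow our designs some extra resources.

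## IV. Main Results

Throughout, $\epsilon\in(0,1]$ is rational, and

$$\delta=\epsilon/10,\qquad B=\lceil40\,\delta^{-2}\ln n\rceil,\qquad \kappa=26\,\delta^{-3}. \tag{4}$$

### A. A Linear Program for All Policies

The program has the following non-negative variables.

| Variable | Interpretation |
|---|---|
| $y_{vi}\le1$ | Fraction of time that $v$ stores $i$ |
| $f_e^i$ | Rate at which $i$ is transmitted over $e$ |
| $\sigma_e^r$ | Fraction of type-$r$ requests that miss $e\in p^r$ |
| $w^r$ | Mean delay of type $r$ |

Let $A_e=\{2^j\mu_e: j\in\mathbb Z,\ 1/|\mathcal C|\le2^j<2/\delta\}$, and write $z^+=\max(z,0)$. The constraints, for all values of the free indices, are:

$$\sum_iy_{vi}\le c_v,\qquad\sum_if_e^i\le\mu_e, \tag{5a}$$

$$\sigma_e^r\ge1-\sum_{v\in V_e^r}y_{vi^r}, \tag{5b}$$

$$\sum_{e\in p^r}\sigma_e^r/\mu_e\le w^r, \tag{5c}$$

$$\sum_{r\in\mathcal R_e^i}\lambda^r\Big(\sigma_e^r-a\,w^r-\frac{f_e^i}{a}\Big)^+\le f_e^i\qquad(a\in A_e). \tag{5d}$$

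Constraint (5b) is the usual coverage relaxation [2], [3], and (5c) accounts for transmission times. Constraint (5d) describes merging. Without merging, the whole miss rate $\sum_r\lambda^r\sigma_e^r$ would be at most $f_e^i$. With merging, a type is excused from this sum to the extent that it is willing to wait.

**Theorem 2.** *For every policy $\pi$ with finite delays, (5) has a solution with $w^r=w^r(\pi)$ for all $r$.*

The proof is in Appendix D.

### B. Algorithm Overview

Given a solution of (5), the algorithm has three steps.

**Step 1: Placement.** Round $\boldsymbol y$, and give each type a batching period proportional to $w^r$.

**Step 2: Cuts.** Split each path into a short part on which responses are batched, followed by a part on which they travel individually.

**Step 3: Delivery.** Carry batches on a random timetable, and individual responses in FIFO queues.

Our main result is the following converse of Thm. 2.

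**Theorem 3.** *Under Assumption 1, given any solution of (5), Steps 1–3 produce a static design such that:*

*(a) link $e$ uses a total service rate of at most $(1+\epsilon)\mu_e$;*

*(b) the footprint at node $v$ is at most $(1+\epsilon)c_v+26Bd_v$;*

*(c) every type $r$ has mean delay at most $\kappa w^r$.*

*For rational data, the design is computed in expected polynomial time.*

The proof is in Appendix G. Together, the two theorems give:

**Corollary 1.** *Under Assumption 1, and with the resources in Thm. 3(a)–(b):*

*(a) For every policy $\pi$ with finite delays in the original network, some static design has delay at most $\kappa w^r(\pi)$ for all $r$.*

*(b) A static design whose cost is at most $\kappa$ times the optimum of (3) in the original network can be found in expected polynomial time.*

*If the link rates are instead $(1+\epsilon)\kappa\mu_e$, both statements hold with the delay factor $\kappa$ replaced by $1$.*

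*Proof.* Part (a) is immediate. For (b), minimize $\sum_rb^rw^r$ subject to (5) and apply Thm. 3. Finally, if $(\boldsymbol y,\boldsymbol f,\boldsymbol\sigma,\boldsymbol w)$ satisfies (5), then $(\boldsymbol y,\kappa\boldsymbol f,\boldsymbol\sigma,\boldsymbol w/\kappa)$ satisfies (5) for the rates $\kappa\mu_e$, because $A_e$ also scales by $\kappa$. □

### C. Placement

For a node $v$ in the forest of item $i$, let

$$h_i(v)=\frac1{1-2\delta}\sum_u y_{ui},$$

where $u$ ranges over the non-server nodes on the path from the root to $v$, including $v$. Draw $\xi_i$ uniformly from $[0,1)$, independently across items. For each link $(u,v)$ of the forest, store $i$ at $v$ if $(h_i(u),h_i(v)]$ contains a point of $\xi_i+\mathbb Z$.

A type with $w^r=0$ has $y_{v^ri^r}=1$ by (5b) and (5c). It therefore finds its item at its query node, and we ignore it. Every other type receives a *period*, the power of two in $[4w^r/\delta^3,\,8w^r/\delta^3)$. A *group* $g$ consists of the types that share an item and a period $T_g$. Let $\Lambda_e^g$ be the total rate of the types in $g$ that miss $e$. The *load* of $g$ on $e$ is

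$$\ell_e^g=\min\{\Lambda_e^g,\ 1/T_g\}. \tag{6}$$

Next, for every pair $(e,i)$ such that the groups of item $i$ have total load above $\mu_e/B$ on $e$, store $i$ at the head of $e$. These additions are made simultaneously. From now on, $\Lambda_e^g$ and $\ell_e^g$ refer to the resulting placement. The links that type $r$ misses under this placement form its *active path* $P^r$.

**Lemma 1.** *For every type $r$, we always have*

$$L^r:=\sum_{e\in P^r}1/\mu_e\le w^r/(2\delta). \tag{7}$$

*With probability at least $1-2n^{-7}$, every node $v$ stores at most $(1+4\delta)c_v+4Bd_v$ items, and every link $e$ satisfies*

$$\sum_g\ell_e^g\le(1+5\delta)\mu_e. \tag{8}$$

The proof is in Appendix E. We repeat Step 1 until these bounds hold. Types with an empty active path have zero delay and are ignored.

### D. Cuts

Give link $e$ the *length* $s_e=2B/\mu_e$. This is the time that the timetable will allow for crossing it. Let $z_i(v)$ be the length of the path from the root to $v$ in the forest of $i$.

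For each group $g$, with item $i$, draw $\zeta_g$ uniformly from $[0,T_g)$, independently across groups. A link $e=(u,v)$ of the forest is a *cut* of $g$ if $(z_i(u),z_i(v)]$ contains a point of $\zeta_g+T_g\mathbb Z$. The cut is *dense* if $\Lambda_e^gT_g>1$, and *sparse* otherwise. We store $i$ at the head of every dense cut, for use by group $g$ only.

For $r\in g$, the *route* of $r$ is the part of $P^r$ after the last dense cut of $g$ on $P^r$, or all of $P^r$ if there is none. A route thus starts at a node that stores the item, and all cuts on it are sparse. Its *direct part* runs from its first cut, inclusive, to its end. The remaining initial links form its *batched part*. Either part may be empty.

**Lemma 2.** *For every group $g$:*

*(a) Every batched part has length less than $T_g$.*

*(b) All routes of $g$ that contain a link $e$ coincide from their start up to $e$. Hence $e$ is batched in all of them or direct in all of them.*

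*(c) If $e$ is direct for $g$, then $\Lambda_e^g=\ell_e^g$.*

*Moreover, with probability at least $1-n^{-7}$, every link $e$ satisfies*

$$\sum_{g:\ e\text{ is a cut of }g}T_g\,\ell_e^g\le4B. \tag{9}$$

The proof is in Appendix F. We repeat Step 2 until (9) holds.

### E. Delivery

Let $\alpha_e$ and $\gamma_e$ be the total loads on $e$ of the groups for which $e$ is direct and batched, respectively. We split link $e$ into a *FIFO lane* of rate $\alpha_e+\delta\mu_e$ and a *frame lane* of rate $\gamma_e+4\delta\mu_e$.

*1) Frame Lanes:* On link $e$, time is divided into frames of duration $B/\mu_e$. Each packet has a *due time* at which it is presented to the lane. The lane accepts packets until one more would bring the count for the current frame above

$$K_e=(\gamma_e/\mu_e+3\delta)B<2B.$$

It transmits the accepted packets during the next frame. Packets that are not accepted, or not transmitted in that frame, are discarded. A transmitted packet is held at the head of $e$ until its due time plus $s_e$, which is its due time at the following links.

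*2) Batches:* The requests of group $g$ issued in $[kT_g,(k+1)T_g)$ form a batch. The batch is released at an independent uniform time in $[(k+1)T_g,(k+2)T_g)$. It leaves the start of each of its routes at that time. It is multicast through the frame lanes over the union of the batched parts of its requests, with one packet per link. Its due times are well defined by Lemma 2(b).

*3) FIFO Lanes:* Consider a request of group $g$ issued at time $t$. Unless discarded, its batch reaches the end of the request's batched part before $t+3T_g$, by Lemma 2(a). If the direct part is empty, the request is then served.

Otherwise, let $e$ be the first link of the direct part. When the batch reaches the tail of $e$, a copy is set aside for the request in a *holding buffer* of $13B$ slots belonging to $e$, if there is room. At time exactly $t+3T_g$, a *token* for the request starts along the direct part, through the FIFO lanes. It carries the copy if there is one. If it finds $B$ or more tokens in a lane, it discards its copy and continues empty.

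Empty tokens are only headers, but they receive service like all others. The motion of tokens therefore does not depend on batches or losses. For convenience, we start the FIFO lanes in steady state with empty tokens. We also feed them empty tokens of each type $r\in g$, as a Poisson process of rate $\lambda^r$, until time $3T_g$.

*4) Probes:* A slow background stream recovers from losses. Let

$$\Theta^r=(2B+|\mathcal R|/\delta)L^r.$$

For each $k\ge0$, a *probe* carrying item $i^r$ is released at an independent uniform time in $[2k\Theta^r,(2k+1)\Theta^r)$. It follows all of $P^r$ through the frame lanes. If it arrives, it serves all outstanding requests of type $r$ issued before its release.

Every request is served by a copy that left a storing node no earlier than the request was issued. The design thus obeys the rule of Sec. III-B, and never uses early stopping.

### F. Time Complexity

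Each $A_e$ has $O(\log(|\mathcal C|/\delta))$ elements. Replacing each positive part in (5d) by an auxiliary variable gives a linear program of polynomial size. The offsets $\xi_i$ and $\zeta_g$ matter only through which of at most $|V|+1$ intervals with rational endpoints contains them, so they can be sampled in expected polynomial time. The bounds of Lemmas 1 and 2 can be checked directly, and each step is repeated $O(1)$ times in expectation.

## V. Conclusion

Under forest routing, Poisson demand, and exponential transmission times, one linear program describes the mean delays that a cache network can achieve, up to a constant factor and the stated resource augmentation. A fixed placement with batching by item attains these delays at every load, with bounded buffers.

Our constants are large and have not been optimized, so the design establishes what is achievable rather than a protocol ready for deployment. Thm. 1 shows that some extra storage is needed, but not how much. We also do not know whether faster links are necessary. Routes that do not form forests, unknown demand, and higher moments of queue sizes remain open.

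## Appendix

### A. Kelly Networks and Tail Bounds

We use the following result from [21, Ch. 3]. Consider an open network of FIFO queues with fixed routes and independent Poisson inputs. Let queue $e$ have exponential service times of rate $\nu_e$ for all classes, and utilization $\rho_e<1$. In steady state, a customer of any class arriving at queue $e$ finds at least $k$ customers with probability $\rho_e^k$. Its mean sojourn time there is $1/(\nu_e(1-\rho_e))$.

Next, let $X$ have mean at most $M$. Suppose it is a sum of independent variables in $[0,b]$, or a Poisson variable, in which case $b=1$. Bernstein's inequality [22] gives

$$\mathbf P(X\ge M+t)\le\exp\Big(-\frac{t^2}{2b(M+t)}\Big).$$

The same bound, with $b=1$, holds for $\mathbf P(Y\le M)$ when $Y$ is Poisson with mean $M+t$. Put $q=\exp(-\delta^2B/5)\le n^{-8}$. If $t\ge\delta M/2$, then $2(M+t)\le5t/\delta$, and so both probabilities are at most

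$$q^{\,t/(\delta bB)}. \tag{10}$$

### B. Time Averages of a Policy

Fix a policy with finite delays, and write $w^r=w^r(\pi)$. In the notation of Sec. III-B, call a request *open* during $[t_0,t_k)$, and say that it *waits for* $e_j$ during $[t_{j-1},t_j)$. Open requests are unserved.

Since the delays are finite, $\mathbb E\sum_rN^r(\tau)$ stays bounded along some sequence $\tau\to\infty$. Pass to a subsequence along which the averages over $[0,\tau]$ of

$$\mathbb E\,x_{vi}(t),\qquad\mathbb E\,\mu_e^i(t),\qquad\mathbf P\big(x_{vi^r}(t)=0\ \text{for all }v\in V_e^r\big)$$

converge. Call the limits $y_{vi}$, $f_e^i$, and $\sigma_e^r$. All limits below are along this subsequence.

If $A$ is a counting process with intensity $a(t)$ and $H\ge0$ is predictable, then $\mathbb E\int H\,dA=\mathbb E\int H(t)a(t)\,dt$ [23]. Hence $\mathbb E D_e^i(\tau)=f_e^i\tau+o(\tau)$. Likewise, the expected number of type-$r$ requests in $[0,\tau]$ that miss $e$ is $\lambda^r\sigma_e^r\tau+o(\tau)$.

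**Lemma 3.** *These limits satisfy (5a)–(5c).*

*Proof.* Constraints (5a) and (5b) hold for the instantaneous quantities, and hence for their averages.

For (5c), let $N_e^r(t)$ count the type-$r$ requests waiting for $e$. A completion of $D_e^{i^r}$ at time $t$ ends $N_e^r(t-)$ such waits. The expected number of waits ended by time $\tau$ is therefore at most $\mu_e\,\mathbb E\int_0^\tau N_e^r\,dt$. Every request in $[0,\tau]$ that misses $e$ has either ended this wait or is still open at $\tau$. Thus

$$\lambda^r\sigma_e^r\tau\le\mu_e\,\mathbb E\int_0^\tau N_e^r\,dt+o(\tau).$$

Divide by $\mu_e\lambda^r\tau$, sum over $e\in p^r$, and use $\sum_eN_e^r\le N^r$. □

### C. Proof of Theorem 1

We reduce from 3-SAT with three literals per clause. One node $s$ is the server of all items. There is a node $u_x$ for each variable $x$, and a node $o$ for each occurrence of a literal. Each of these nodes has capacity $1$. All request rates are $1$, and there are two kinds of items.

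- Each literal of a variable $x$ is an item. It is requested at each of its occurrences $o$, over the path $s\to u_x\to o$.
- Each clause, with occurrences $o_1,o_2,o_3$, is an item. It is requested at $o_3$, over the path $s\to o_1\to o_2\to o_3$.

Assumption 1 holds. Links leaving $s$ are *slow*, with rate $K^{-2}$. The other links have rate $2|\mathcal R|$, and each carries only one item.

Call a placement *covering* if no type misses a slow link. A covering placement exists if and only if the formula is satisfiable. Given a satisfying assignment, store the true literal of $x$ at $u_x$. Let each occurrence of a false literal store that literal, and each occurrence of a true literal store its clause. This placement is covering.

Conversely, take a covering placement, and make a literal of $x$ true if $u_x$ stores it. Each clause is stored at one of its occurrences. That occurrence cannot also store its own literal, so the corresponding $u_x$ does. The clause is therefore satisfied.

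If the formula is satisfiable, use a covering placement, with a counting queue on every link that is not slow. Each request crosses at most two such links, so $\sum_rw^r\le1$. If it is unsatisfiable, then at every instant some type misses its slow link. For any policy with finite delays, the values $\sigma_e^r$ on slow links then sum to at least $1$. Even when the slow links have rate $1/K$, Lemma 3 gives $\sum_rw^r\ge K$. □

### D. Proof of Theorem 2

By Lemma 3, only (5d) remains. Fix $e$, $i$, and $a>0$, and write $f=f_e^i$. Let $U$ be the set of types $r\in\mathcal R_e^i$ with $\sigma_e^r-aw^r>f/a$. We may assume that $U$ is non-empty. Put $\Lambda=\sum_{r\in U}\lambda^r$ and $\theta=\min\{1,a/\Lambda\}$.

*Mark* each request of a type in $U$ with probability $\theta$, independently of everything else. Marked requests have intensity $\theta\Lambda\le a$ in the filtration enlarged by past marks.

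Partition the marked requests in $[0,\tau]$ that miss $e$ according to the value of $D_e^i$ when they are issued. There are at most $D_e^i(\tau)+1$ classes. The first request of a class stays open at least until the next completion of $D_e^i$. Every other member of the class therefore finds a marked open request on arrival.

The expected number of marked requests that find a marked open request is at most

$$\theta\Lambda\;\mathbb E\int_0^\tau\#\{\text{marked open requests at }t\}\,dt\ \le\ a\,\theta\sum_{r\in U}\mathbb E\int_0^\tau N^r\,dt.$$

The factor $\theta$ on the right appears because the marks are independent of the operation of the network. Counting the marked misses, dividing by $\tau$, and passing to the limit, we obtain

$$\theta\sum_{r\in U}\lambda^r(\sigma_e^r-aw^r)\le f. \tag{11}$$

If $\theta<1$, the definition of $U$ makes the left side larger than $\theta\Lambda f/a=f$, a contradiction. So $\theta=1$, and (11) implies (5d). □

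### E. Proof of Lemma 1

Consider first the sampled placement, before any additions. The intervals attached to the nodes of $V_e^r$ are consecutive. Their union is a half-open interval of length $\sum_{v\in V_e^r}y_{vi^r}/(1-2\delta)$. By (5b),

$$\mathbf P(r\text{ misses }e)\le\frac{(\sigma_e^r-2\delta)^+}{1-2\delta}. \tag{12}$$

If $\sigma_e^r\le2\delta$, the union has length at least $1$, so $r$ does not miss $e$ for any offset. Additions only remove misses. Hence every $e\in P^r$ has $\sigma_e^r>2\delta$, and (5c) gives (7).

*Expected loads.* Fix $e$ and $i$, and let $X_e^i$ be the total load on $e$ of the groups of item $i$, before additions. Put $F^i=\max\{f_e^i,\ \delta\mu_e/|\mathcal C|\}$. There is an $a\in A_e$ with $F^i/\delta\le a<2F^i/\delta$. Call $r\in\mathcal R_e^i$ *light* if $aw^r\le\delta$, and *heavy* otherwise.

A light type has $aw^r+f_e^i/a\le2\delta$. By (12) and (5d), the light types that miss $e$ have expected total rate at most $f_e^i/(1-2\delta)$. This bounds the expected load of the groups with no heavy type.

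A heavy type has $w^r>\delta^2/(2F^i)$, so its period exceeds $2/(\delta F^i)$. The periods of the groups of one item are distinct powers of two. The groups containing a heavy type therefore have total load at most $\sum_g1/T_g\le\delta F^i$.

Since $\sum_iF^i\le(1+\delta)\mu_e$ and $\delta\le1/10$,

$$\sum_i\mathbb EX_e^i\le\frac{\mu_e}{1-2\delta}+\delta(1+\delta)\mu_e\le(1+4\delta)\mu_e. \tag{13}$$

*Concentration.* Different items are sampled independently. We apply (10) three times, each with failure probability at most $q$.

1. Adding $i$ at the head of $e$ removes its load from $e$ and increases no load. The final load on $e$ is thus at most $\sum_iX_e^i\mathbf 1\{X_e^i\le\mu_e/B\}$. Taking $M=(1+4\delta)\mu_e$, $t=\delta\mu_e$, and $b=\mu_e/B$ gives (8).
2. By (13) and Markov's inequality, the expected number of items added because of $e$ is at most $2B$. Taking $t=B$ and $b=1$, at most $3B$ are added.
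3. The expected number of items sampled at $v$ is at most $c_v/(1-2\delta)\le(1+3\delta)c_v$. Taking $t=\delta(c_v+B)$ and $b=1$, at most $(1+4\delta)c_v+B$ are sampled.

There are $2|E|+|V|\le2n$ such events, and a union bound completes the proof. □

### F. Proof of Lemma 2

A batched part has no cut, so it corresponds to a half-open interval that avoids $\zeta_g+T_g\mathbb Z$. This proves (a).

For (b), follow the forest upward from the tail of $e$. Every route of $g$ containing $e$ starts at the first node encountered that is a server, stores the item after Step 1, or is the head of a dense cut of $g$. This node does not depend on the type.

For (c), let $e'$ be the first cut on a route of $g$ in which $e$ is direct. This cut is sparse, and it equals or precedes $e$. No node from the head of $e'$ to the head of $e$ stores the item after Step 1. By Assumption 1, every type of $g$ that misses $e$ also misses $e'$. Hence $\Lambda_e^g\le\Lambda_{e'}^g\le1/T_g$.

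Finally, $e$ is a cut of $g$ with probability at most $s_e/T_g$, independently across groups. The sum in (9) has terms in $[0,1]$. By (8), its mean is at most $s_e\sum_g\ell_e^g\le3B$. Apply (10) with $t=B$, and take a union bound over links. □

### G. Proof of Theorem 3

*Resources.* By Lemma 2(b) and (8), $\alpha_e+\gamma_e\le(1+5\delta)\mu_e$. The two lanes therefore have total rate at most $(1+10\delta)\mu_e$, which proves (a).

Beyond $(1+4\delta)c_v$, a node needs at most the following space per incident link:

- $4B$ for Step 1, by Lemma 1;
- $4B$ for dense cuts, since each contributes $1$ to (9);
- $4B$ for the frame lane, since each end holds packets from at most two frames;
- $13B$ for the holding buffer;
- $B$ for the FIFO lane, since only its first $B$ positions can contain copies.

These sum to $26B$, which proves (b). The running time was bounded in Sec. IV-F. For (c), we need two lemmas.

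Say that a batch or probe is *scheduled* in a frame of $e$ if it would be due there had nothing been discarded. Model service in the frame lane by a Poisson clock of rate $\gamma_e+4\delta\mu_e$, independent of the schedule. A frame is *good* if at most $K_e$ packets are scheduled in it and the clock rings more than $K_e$ times in the next frame. Otherwise it is *bad*. The lane transmits every packet presented to it in a good frame.

**Lemma 4.** *Tag either one batch or all probes of one type, and condition on the requests and release times of the tagged packets. Let $J$ be a set of $j$ frames of link $e$, each containing at most one tagged packet. Then all frames in $J$ are bad with probability at most $(2q)^j$.*

*Proof.* Distinct batches and probes are scheduled independently. A batch of group $g$ is scheduled on $e$ with probability at most $\min\{1,\Lambda_e^gT_g\}=T_g\ell_e^g$. Its due time is uniform on an interval of length $T_g$, and these intervals are disjoint for different batches of $g$. The batches of $g$ thus have expected density at most $\ell_e^g$ at every time. The probes of a type $r$ with $e\in P^r$ have density at most $1/\Theta^r\le\delta\mu_e/|\mathcal R|$.

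Let $M_e=(\gamma_e/\mu_e+\delta)B=K_e-2\delta B$. The number of untagged packets scheduled in any $k$ given frames is a sum of independent Bernoulli variables, with mean at most $kM_e$. Call a frame *crowded* if it has at least $M_e+\delta B$ untagged packets. By (10) with $t=k\delta B$, any $k$ given frames are all crowded with probability at most $q^k$.

The number of rings in a frame is Poisson with mean $K_e+\delta B$. By (10), it is at most $K_e$ with probability at most $q$, independently across frames. Since $\delta B\ge1$, each bad frame in $J$ is either crowded or followed by at most $K_e$ rings. Each of the $2^j$ ways of assigning these two causes has probability at most $q^j$. □

**Lemma 5.** *Consider the probes of type $r$ from any fixed index onward. Let $Z$ be the number lost before the first one that arrives. Then $\mathbb EZ\le12n^3q$.*

*Proof.* Condition on the release times of all probes of type $r$. They are at least $\Theta^r$ apart, so on each link of $P^r$ they are scheduled in distinct frames.

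If $Z\ge k$, each of the first $k$ probes is scheduled in a bad frame of some link. One link accounts for at least $j=\lceil k/n\rceil$ of these probes. Since $\binom kj\le(3k/j)^j\le(3n)^j$, Lemma 4 gives

$$\mathbf P(Z\ge k)\le n\binom kj(2q)^j\le n(6nq)^j.$$

Each $j\ge1$ arises from $n$ values of $k$, and $6nq\le1/2$. Summing over $k$ proves the claim. □

*Delay.* Consider a request of type $r\in g$ issued at time $t$. Conditioning on this request leaves the law of the other requests unchanged, because they are Poisson. Say that it *fails* if its own copy is discarded before delivery. This can happen in three ways.

1. *In a frame lane.* Tag the batch of the request. By Lemma 4, the probability is at most $2q$ per link.

2. *At the holding buffer of a link $e$.* The time $t'$ at which the batch is scheduled to reach the buffer is independent of the other requests. A request of a group $g'$ competes for space at time $t'$ only if its direct part begins with $e$ and it was issued in $[t'-3T_{g'},t']$. Then $e$ is a sparse cut of $g'$. By (9), the number of other such requests is Poisson with mean at most $12B$. By (10), it reaches $13B$ with probability at most $q$.

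3. *In a FIFO lane.* The token inputs are the request processes shifted by constants, so they are independent Poisson processes. The FIFO lanes therefore form a Kelly network. By Lemma 2(c), tokens arrive at $e$ at rate at most $\alpha_e\le1.5\mu_e$. Thus $\rho_e\le1-\delta/2$, and a token finds at least $B$ others with probability $\rho_e^B\le q$.

In total, the request fails with probability at most $(2|E|+1)q\le2nq$.

Let $S$ be the time its token spends in FIFO lanes, with $S=0$ if the direct part is empty. Each FIFO lane has spare rate at least $\delta\mu_e$. By Appendix A and (7),

$$\mathbb ES\le L^r/\delta\le w^r/\delta^3.$$

Let $Z$ be as in Lemma 5, starting from the first probe whose release interval begins after $t$. The $k$-th such probe is released by $t+(2k+1)\Theta^r$, and travels for $2BL^r\le\Theta^r$. Hence the delay of the request is at most

$$3T_g+S+\big(4\cdot\mathbf 1\{\text{fail}\}+2Z\big)\Theta^r. \tag{14}$$

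Lemma 5 remains valid under the conditioning on our request. Indeed, the request adds at most one scheduled packet to any frame. Since $\delta B\ge2$, the proof of Lemma 4 has room for this packet in addition to the tagged probe.

The coefficient of $\Theta^r$ in (14) therefore has mean at most $8nq+24n^3q\le n^{-3}$, using $n\ge5$. Moreover, $B\le41\delta^{-2}\ln n$, so

$$n^{-3}\Theta^r\le\frac{82\ln n+n}{n^3}\cdot\frac{L^r}{\delta^2}\le\frac{2L^r}{\delta^2}\le\frac{w^r}{\delta^3}.$$

Since $3T_g<24w^r/\delta^3$, the mean of (14) is at most $26w^r/\delta^3=\kappa w^r$, for every $t$. Finally, $\int_0^\tau N^r\,dt$ is at most the total delay of the type-$r$ requests issued in $[0,\tau]$. That total has mean at most $\lambda^r\tau\kappa w^r$, and (2) gives (c). □
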